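\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{The AM--GM Inequality Explains the Asymmetric Penalties of Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper loss ranks the true distribution first, but propriety says nothing
about how two incorrect forecasts compare. Buchweitz, Romano, and Tibshirani
determined, for the standard losses, whether it costs more to multiply a
parameter by a given factor or to divide it by that factor. We give a shorter,
self-contained proof of their three main theorems. In a scale family, one
factorization settles the continuous ranked probability, energy, and quadratic
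losses, and the spherical loss comes out of the same calculation. For
logarithmic loss, every exponential family they consider is settled by one first
derivative of an elementary function. In both settings the sign comes from the
inequality of arithmetic and geometric means. No use is made of strict
propriety, induced divergences, or higher derivatives of log-partition
functions.
\end{abstract}

\section{Introduction}

A probabilistic forecast is a distribution $F$ issued for a target variable
$Y\sim G$, and its quality is measured by an expected loss $\ell(F,G)$. Since
forecasts are seldom exact, it matters which mistakes a loss treats leniently.
\citet{brt2025} showed that the usual losses have systematic and conflicting
preferences. For example, continuous ranked probability (CRP) loss prefers a
forecast with half the correct scale to one with twice the correct scale, and
quadratic loss prefers the reverse.

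In such a comparison the true parameter is the \emph{geometric} mean of the two
forecast parameters, and so lies below their \emph{arithmetic} mean. In this
paper we derive the asymmetries from that fact, the AM--GM inequality, by
writing each difference of losses in a form whose sign can be read off.

\subsection{Summary of main results}

We prove Theorems 1--3 of \citet{brt2025}, keeping their numbering. The losses,
including Dawid--Sebastiani (DS) loss, are defined in Section
\ref{sec:preliminaries}, and $G$ is always assumed to lie in the domain of the
loss in question. The first theorem concerns scale.

\medskip
\begin{theorem}[Scale family]
\label{thm:scale}
Let $Y\sim G$ be not almost surely zero, and let $G_s$ be the law of $sY$. For
every $\sigma>1$:
\begin{itemize}
\item $\ell(G_\sigma,G)>\ell(G_{1/\sigma},G)$ under CRP and energy losses;
\item $\ell(G_\sigma,G)<\ell(G_{1/\sigma},G)$ under quadratic and DS losses;
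\item $\ell(G_\sigma,G)=\ell(G_{1/\sigma},G)$ under spherical loss.
\end{itemize}
\end{theorem}

The excluded case $Y=0$ is the one in which all the $G_s$ coincide. The second
theorem concerns logarithmic loss, for families whose densities are listed in
Section \ref{sec:exponential}. The original statement is the case $\tau=1$.

\medskip
\begin{theorem}[Exponential family]
\label{thm:exponential}
Let $\ell$ be logarithmic loss. For every $\tau>0$ and $\theta>1$:
\begin{itemize}
\item $\ell(G_{\theta\tau},G_\tau)<\ell(G_{\tau/\theta},G_\tau)$ in the
  generalized gamma, gamma, exponential, Weibull, Laplace, and normal scale
  families, and in the log-normal log-scale family;
\item $\ell(G_{\theta\tau},G_\tau)>\ell(G_{\tau/\theta},G_\tau)$ in the inverse
  gamma scale family, in the generalized gamma, gamma, Pareto, inverse Gaussian,
  and beta shape families, and in the Poisson rate family.
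\end{itemize}
\end{theorem}

The third theorem says that errors of location are treated evenly.

\medskip
\begin{theorem}[Location family]
\label{thm:location}
Let $Y\sim G$, and let $G_\mu$ be the law of $Y+\mu$. Then
$\ell(G_\mu,G)=\ell(G_{-\mu},G)$ for every $\mu$:
\begin{itemize}
\item under CRP, energy, quadratic, spherical, and DS losses;
\item under logarithmic loss, if $G$ is symmetric about some point.
\end{itemize}
\end{theorem}

\subsection{Structure of this paper}

Section \ref{sec:preliminaries} fixes definitions. Section \ref{sec:main}
contains the complete proofs. Section \ref{sec:discussion} compares them with
the original ones and adds a pointwise argument special to CRP loss.

\subsection{Related literature}

The three theorems are due to \citet{brt2025}, whose proofs are the only
earlier ones we know. We keep two of their devices: rescaling forecast and
target together before exchanging them, and expressing a difference of
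logarithmic losses through the log-partition function. Our treatment of location
families is their symmetry argument, applied directly to the losses. None of
their lemmas is used.

The tools we bring in are classical. For the $L^2$ geometry of quadratic and
spherical losses see \citet{friedman1983}, and for that of kernel scores see the
review by \citet{waghmare2025}. The inner product we attach to energy loss comes
from the distance-induced kernel of \citet{sejdinovic2013}. Its positivity goes
back to \citet{schoenberg1938}, and the Fourier proof in Lemma \ref{lem:inner}
is the usual one \citep{szekely2013}. Lemma \ref{lem:phi} is, up to scaling, a
step in the proof by \citet{kershaw1983} of a bound on ratios of gamma
functions. When $b=1$ in the notation of Section \ref{sec:exponential}, the
gamma shape inequality is a boundary case of Kershaw's bound, and the beta shape
inequality follows from a monotonicity theorem that \citet{bustoz1986} proved
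with the digamma series. \citet{qi2009} surveys these results and their
extensions. Our contribution is to show how quickly these tools yield the
forecasting theorems. Both lemmas are proved in full below.

\section{Preliminaries}
\label{sec:preliminaries}

Distributions live on $\R^d$, with Euclidean norm $|\cdot|$. The variables
$X,X'\sim F$ and $Y,Y'\sim G$ are independent, and $f,g$ are the densities of
$F,G$ when these are needed. A loss $\ell(F,y)$ has expectation
$\ell(F,G)=\E\ell(F,Y)$.

\subsection{Loss functions}

The following definitions are standard \citep{gneiting2007}.

\textbf{Logarithmic loss.} For a density or mass function $f$, set
$\ell(F,y)=-\log f(y)$.

\textbf{Quadratic and spherical losses.} For square integrable densities, these
are respectively
\[
\ell(F,y)=\int f^2-2f(y)
\qquad\text{and}\qquad
\ell(F,y)=-f(y)\Big(\int f^2\Big)^{-1/2}.
\]

\textbf{Energy and CRP losses.} For $\beta\in(0,2)$ and distributions with a
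finite moment of order $\beta$, energy loss is
\[
\ell(F,y)=\E|X-y|^\beta-\tfrac12\E|X-X'|^\beta.
\]
CRP loss is the case $d=\beta=1$. This agrees with its other common form
$\int(F(z)-\mathbb{I}\{y\le z\})^2dz$, as one sees by substituting
$|x-y|=\int(\mathbb{I}\{x\le z\}-\mathbb{I}\{y\le z\})^2dz$.

\textbf{DS loss.} For $d=1$ and finite positive variances, set
$\ell(F,y)=\log\Var(X)+(y-\E X)^2/\Var(X)$.

\subsection{More background}

Theorem \ref{thm:exponential} uses two textbook formulas. First, in an
exponential family $p_\eta(x)=h(x)e^{\eta T(x)-A(\eta)}$ indexed by an open
interval, the mean of $T$ under $p_\eta$ is $A'(\eta)$. Second, the digamma
function $\psi=(\log\Gamma)'$ satisfies
\begin{equation}
\label{eq:digamma}
\psi(u)-\psi(c)=\sum_{n=0}^\infty\Big(\frac1{c+n}-\frac1{u+n}\Big),
\qquad u,c>0
\end{equation}
\citep[formula 6.3.16]{abramowitz1964}. The terms are $O(n^{-2})$ uniformly for
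$u$ in a compact subinterval of $(0,\infty)$, so the series can be integrated
term by term there.

\section{Main results}
\label{sec:main}

We treat scale, location, and exponential families in turn.

\subsection{Scale families}
\label{sec:scale}

The idea is that, in a suitable inner product, $G_\sigma$ and $G_{1/\sigma}$
make the same angle with $G$, so that only their lengths distinguish them.
Define the symmetric function $K$ and the exponent $\alpha$ by
\[
\begin{array}{lll}
K(F,G)=\int fg, & \alpha=-d, & \text{for quadratic and spherical losses},\\[4pt]
K(F,G)=\tfrac12\E\big(|X|^\beta+|Y|^\beta-|X-Y|^\beta\big), & \alpha=\beta,
  & \text{for energy and CRP losses}.
\end{array}
\]
Then $K(F_s,G_s)=s^\alpha K(F,G)$; in the first line this is because $F_s$ has
density $s^{-d}f(x/s)$. Directly from the definitions, the expected spherical
loss is $-K(F,G)/\sqrt{K(F,F)}$, and the other three expected losses are
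\begin{equation}
\label{eq:loss}
\ell(F,G)=K(F,F)-2K(F,G)+C_G,
\end{equation}
where $C_G=0$ for quadratic loss and $C_G=\E|Y|^\beta$ for energy and CRP
losses.

\medskip
\begin{lemma}
\label{lem:inner}
We have $K(F,G)^2\le K(F,F)K(G,G)$, and $K(G,G)>0$ unless $Y=0$ almost surely.
\end{lemma}

\begin{proof}
For $K(F,G)=\int fg$ this is clear from Cauchy--Schwarz. For the other case,
the integral $\int(1-\cos(t\cdot z))|t|^{-d-\beta}dt$ converges because
$0<\beta<2$. As a function of $z\ne0$ it is positive, rotation invariant, and
homogeneous of degree $\beta$. Hence $|z|^\beta=\int(1-\cos(t\cdot z))\,d\nu(t)$,
where $\nu$ is a positive multiple of $|t|^{-d-\beta}dt$. Put $z=X$, $Y$, and
$X-Y$, and take expectations using Tonelli's theorem. With hats denoting
characteristic functions, this gives
\[
2K(F,G)=\int\re\Big[(1-\hat F)\,\overline{(1-\hat G)}\Big]d\nu,
\]
and Cauchy--Schwarz applies again. If $K(G,G)=\frac12\int|1-\hat G|^2d\nu$
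vanishes, then so does $\int\re(1-\hat G)\,d\nu=\E|Y|^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Let $N=K(G,G)>0$ and $r=\sigma^{\alpha/2}$, so that
$K(G_\sigma,G_\sigma)=Nr^2$ and $K(G_{1/\sigma},G_{1/\sigma})=N/r^2$. By Lemma
\ref{lem:inner} there is a number $\rho\le1$ with
\[
K(G_\sigma,G)=\rho Nr,
\qquad\text{and hence}\qquad
K(G_{1/\sigma},G)=r^{-2}K(G,G_\sigma)=\rho N/r.
\]
Both forecasts therefore have spherical loss $-\rho\sqrt N$. For CRP, energy,
and quadratic losses, \eqref{eq:loss} gives
\begin{equation}
\label{eq:factor}
\ell(G_\sigma,G)-\ell(G_{1/\sigma},G)
=N\Big(r-\frac1r\Big)\Big(r+\frac1r-2\rho\Big).
\end{equation}
Since $r\neq1$, AM--GM gives $r+1/r>2\ge2\rho$. The difference thus has the sign
of $r-1/r$, which is the sign of $\alpha$: positive for CRP and energy losses,
and negative for quadratic loss.

For DS loss, let $Y$ have mean $m$ and variance $v$. Then
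$\ell(G_s,G)=\log(s^2v)+s^{-2}+(m^2/v)(1-1/s)^2$, so
\begin{equation}
\label{eq:ds}
\ell(G_{1/\sigma},G)-\ell(G_\sigma,G)
=\big(\sigma^2-\sigma^{-2}-4\log\sigma\big)
+\frac{m^2}{v}(\sigma-1)^2(1-\sigma^{-2}).
\end{equation}
The last term is nonnegative. The first equals
$\int_1^{\sigma^2}(u+1/u-2)\,du/u$, which is positive by AM--GM.
\end{proof}

\subsection{Location families}
\label{sec:location}

Here it is enough to look at how $\mu$ enters the expected loss.

\begin{proof}[Proof of Theorem \ref{thm:location}]
For CRP and energy losses, $\mu$ enters $\ell(G_\mu,G)$ only through
$\E|Y'-Y+\mu|^\beta$, which is even in $\mu$ by exchanging $Y$ and $Y'$. For
quadratic and spherical losses it enters only through $\int g(y-\mu)g(y)\,dy$,
which is even by substituting $y+\mu$ for $y$. For DS loss it enters only
through $\mu^2/\Var(Y)$.

For logarithmic loss, suppose $g(2m-y)=g(y)$. Replacing $Y$ by $2m-Y$ preserves
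its law and turns $g(Y-\mu)$ into $g(Y+\mu)$. The two losses thus have the same
distribution, and so the same expectation, finite or infinite, whenever it is
defined.
\end{proof}

\subsection{Exponential families}
\label{sec:exponential}

Every case of Theorem \ref{thm:exponential} will be expressed through the
following function.

\medskip
\begin{lemma}
\label{lem:phi}
Let $0<a<b$ and $c=\sqrt{ab}$. Then
\[
\phi(s)=\int_a^b\Big(\frac1{c+s}-\frac1{u+s}\Big)du
=\frac{b-a}{c+s}-\log\frac{b+s}{a+s}
\]
is positive and strictly decreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $s>0$, AM--GM gives $(a+s)(b+s)-(c+s)^2=(a+b-2c)s>0$. Hence
\[
\phi'(s)=\frac{b-a}{(a+s)(b+s)}-\frac{b-a}{(c+s)^2}<0.
\]
Positivity follows because $\phi(s)\to0$ as $s\to\infty$.
\end{proof}

Apart from the Poisson family, the families $\{G_\lambda:\lambda>0\}$ in the
theorem are those in the table below. The constants $k,\gamma,m>0$ and
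$\mu\in\R$ are fixed, factors depending only on them are dropped, and $x>0$.
Each density has the form $p_\eta(x)=h(x)e^{\eta T(x)-A(\eta)}$ with $\eta$ and
$A$ as shown. In each, $T$ and $\log h$ have finite means, so the expected
losses are finite.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Family & Density of $G_\lambda$ & $\eta$ & $e^{A(\eta)}$\\
\midrule
Generalized gamma scale & $\lambda^{-k}x^{k-1}e^{-(x/\lambda)^\gamma}$
  & $\lambda^{-\gamma}$ & $\eta^{-k/\gamma}$\\
Log-normal log-scale & $\lambda^{-1}x^{-1}e^{-(\log x-\mu)^2/(2\lambda^2)}$
  & $\lambda^{-2}$ & $\eta^{-1/2}$\\
Inverse gamma scale & $\lambda^kx^{-k-1}e^{-\lambda/x}$
  & $\lambda$ & $\eta^{-k}$\\
Pareto shape & $\lambda x^{-1}(m/x)^\lambda,\quad x\ge m$
  & $\lambda$ & $\eta^{-1}$\\
Inverse Gaussian shape & $\lambda^{1/2}x^{-3/2}e^{-\lambda(x-m)^2/(2m^2x)}$
  & $\lambda$ & $\eta^{-1/2}$\\
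Generalized gamma shape
  & $x^{-1}(x/m)^\lambda e^{-(x/m)^\gamma}/\Gamma(\lambda/\gamma)$
  & $\lambda/\gamma$ & $\Gamma(\eta)$\\
Beta shape
  & $x^{\lambda-1}(1-x)^{k-1}\Gamma(\lambda+k)/\Gamma(\lambda),\quad x<1$
  & $\lambda$ & $\Gamma(\eta)/\Gamma(\eta+k)$\\
\bottomrule
\end{tabular}
\end{center}

The two gamma families have $\gamma=1$. The first row also contains the Weibull
($k=\gamma$) and exponential ($k=\gamma=1$) families. With $|x|$ in place of $x$
on the whole line, it contains the Laplace ($k=\gamma=1$) and normal ($k=1$,
$\gamma=2$) families, with the same $\eta$ and $A$.

\begin{proof}[Proof of Theorem \ref{thm:exponential}]
In every row $\eta$ is a multiple of a power of $\lambda$. The two forecasts
therefore have natural parameters $a<b$ whose geometric mean $c$ is that of the
target. The larger value $b$ belongs to $G_{\tau/\theta}$ in the first two rows,
and to $G_{\theta\tau}$ in the others. So in all rows the claim is that
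$\Delta=\ell(p_b,p_c)-\ell(p_a,p_c)$ is positive. As $T$ has mean $A'(c)$ under
the target,
\[
\Delta=A(b)-A(a)-(b-a)A'(c)=\int_a^b\big(A'(u)-A'(c)\big)\,du.
\]
Inserting $A$, and using \eqref{eq:digamma} for the gamma functions, we get
\begin{equation}
\label{eq:gaps}
\Delta=
\begin{cases}
\kappa\,\phi(0) & \text{if } e^{A(\eta)}=\eta^{-\kappa},\ \kappa>0,\\[2pt]
\sum_{n\ge0}\phi(n) & \text{if } e^{A(\eta)}=\Gamma(\eta),\\[2pt]
\sum_{n\ge0}\big(\phi(n)-\phi(n+k)\big)
  & \text{if } e^{A(\eta)}=\Gamma(\eta)/\Gamma(\eta+k).
\end{cases}
\end{equation}
Every term is positive by Lemma \ref{lem:phi}. Finally, for the Poisson mass
function $\lambda^xe^{-\lambda}/x!$, take
$(a,c,b)=(\tau/\theta,\tau,\theta\tau)$. Then
$\ell(G_b,G_c)-\ell(G_a,G_c)=b-a-c\log(b/a)=c\,\phi(0)>0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The strict inequalities in Theorems \ref{thm:scale} and \ref{thm:exponential}
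all came from AM--GM, applied to the exact differences \eqref{eq:factor},
\eqref{eq:ds}, and \eqref{eq:gaps}. We end with two comments, neither of which
is needed above.

\subsection{Comparison with the original proofs}

For Theorem \ref{thm:scale}, \citet{brt2025} pass to the divergence induced by
each loss and show that the divergences of the two forecasts differ by a known
factor. That step is short. To give a strict inequality, however, it needs a
nonzero divergence, and so it rests on the strict propriety of each loss, which
they quote. It also does not apply to spherical loss, for which they use two
further identities. In Section \ref{sec:scale}, strictness comes from
$r+1/r>2$, even if $\rho=1$. We therefore need neither strict propriety nor the
uniqueness theorem for characteristic functions that lies behind it for energy
loss. The spherical case takes no extra work. Formula \eqref{eq:ds} also
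corrects their expression for DS loss, which omits the term involving the mean
and has $2\log\sigma$ in place of $4\log\sigma$; their conclusion is unaffected.

For Theorem \ref{thm:exponential}, they first establish a six-part criterion,
involving $u^3A''(u)$ or $A''(u)-A''(-u)$, by estimating double integrals. They
then verify it family by family, with separate computations using the series for
$\psi'$ and $\psi''$ in the gamma and beta shape cases. Here the criterion and
its verifications are replaced by the one derivative in Lemma \ref{lem:phi}.
Their criterion also addresses families outside the theorem, about which we make
no claim.

\subsection{A pointwise argument for CRP loss}

For CRP loss alone, even Lemma \ref{lem:inner} can be avoided. Expanding the
definition and exchanging $Y$ and $Y'$ gives
\[
\ell(G_\sigma,G)-\ell(G_{1/\sigma},G)
=\frac{\sigma-1}{2\sigma}\,
\E\Big[\,|\sigma Y-Y'|+|Y-\sigma Y'|-(\sigma+1)|Y-Y'|\,\Big].
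\]
Since $(\sigma Y-Y')+(Y-\sigma Y')=(\sigma+1)(Y-Y')$, the bracket is nonnegative
by the triangle inequality. It is positive when $Y$ and $Y'$ are both close
enough to one nonzero point of the support of $G$, an event of positive
probability.

\end{document}
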